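# Observation of Slowly Varying Periodic Systems: The Cost of a Long Period in Centralized and Consensus-Based Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic system can be detectable although some of its frozen, time-invariant snapshots are not. This paper asks what that freedom costs when the period is long. A smooth loop of system matrices is traversed in $\mathcal T$ samples and observed by centralized Kalman filtering (CKF) or consensus-on-measurement-based distributed filtering (CMDF). Firstly, for fixed fusion weights, the peak steady-state mean square error (MSE) stays bounded as $\mathcal T\to\infty$ if and only if every snapshot is detectable. Otherwise it is at least of order $\sqrt{\mathcal T}$. Then, analytic loops with no unobservable frozen mode on the unit circle are classified. Either the system is undetectable for all long periods, or the peak has exact order $\mathcal T^\alpha$, and the exponents that occur are precisely $0$ and the rational numbers $\alpha\ge2$. Moreover, for generic loops, the error is determined jointly in the period and the weights. Suppose that the most heavily weighted sensor at a node loses frozen detectability somewhere, and that its weight lies in a fixed positive range. Then the average MSE has exact order $\min\{\mathcal T,\epsilon^{-1/2}\}$, where $\epsilon$ is the second largest sensor weight, and the leading term of each peak is explicit. Finally, the results are illustrated by worked examples.

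## I. Introduction

Orbital motion, rotating machinery and daily cycles all lead to periodic models. The sampling in such applications is often much faster than the cycle, so one period contains many samples. It is therefore useful to know how the accuracy of a filter depends on the length of the period.

For a fixed period, the theory is well developed. Bittanti *et al.* [1] showed that the Kalman covariance converges to the symmetric periodic positive semidefinite (SPPS) solution of a discrete-time periodic Riccati equation (DPRE); see also [2]. For sensor networks, Olfati-Saber [3] and Battistelli *et al.* [4] developed consensus on measurements. Qian *et al.* [5] analyzed it with a finite number $L$ of fusion steps, and extended the analysis to periodic systems in [6]. There the true error covariance is described by a discrete-time periodic Lyapunov equation (DPLE), and its gap to CKF is shown to decay exponentially in $L$. Later work treats mismatched noise covariances [7] and corrections of the fused covariance [8].

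The stability condition of [6] does not require the individual pairs $(A_k,C_k)$ to be observable, as Remark 1 of that paper emphasizes. Its numerical example uses this freedom: the plant is a sampled trigonometric loop on which an unstable mode is hidden from every sensor three times per period. However, the constants in [6] belong to one given period. They do not say what happens when the same loop is traversed more slowly.

The theory of slowly varying systems does not settle this either. Frozen-time results assume a pointwise property, such as stability [9] or stabilizability [10], and the general covariance bounds of [11] require uniform detectability. Frozen and propagated Riccati solutions have been compared numerically [12]. For time-invariant systems, the size of the Riccati solution has been related to the distance to uncontrollability [13]. To our knowledge, the growth of the SPPS solution along a loop that loses frozen detectability has not been determined, even for CKF.

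This paper contributes three results.

1. **A gap in the possible growth.** For fixed weights, the peak MSE is bounded for long periods exactly when all frozen pairs are detectable. Otherwise it is at least of order $\sqrt{\mathcal T}$, and at least of order $\mathcal T^2$ if a hidden mode is strictly unstable (**Theorem 1**). Both orders are attained.

2. **A complete list of exponents.** Take an analytic loop with no hidden mode on the unit circle. If it is detectable for infinitely many periods, its peak MSE has exact order $\mathcal T^\alpha$. The possible exponents are exactly $0$ and the rationals $\alpha\ge2$ (**Theorem 2**). Reversing the loop can change $\alpha$.

3. **The trade-off between period and fusion.** Under generic assumptions, and with the largest sensor weight in a fixed positive range, the peaks of the DPRE and DPLE solutions are computed to leading order (**Theorem 3**). This gives matching upper and lower bounds that are uniform in the period and the weights (**Theorem 4**). When every sensor loses frozen detectability somewhere, a node is stable for long periods once fusion reaches one sensor, but its accuracy is independent of the period only once fusion reaches two (**Corollary 2**).

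Section II sets up the problem and the tools. Sections III and IV contain the main results. Section V gives examples, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean or induced matrix norm. For a sequence, $\|x\|^2=\sum_l|x_l|^2$ and $\|x\|_*^2=\sum_l(1+|l|)^2|x_l|^2$. The letters $c$ and $M$ denote positive constants that may change from line to line and never depend on time or on the period. The relation $a\asymp b$ means $cb\le a\le Mb$.

## II. Preliminaries and Problem Formulation

### A. System Model

Let $A,Q,C_j,R_j$, $j=1,\dots,N$, be real $C^\infty$ matrix functions of $(s,h)\in\mathbb R^2$ that are $1$-periodic in $s$, with $Q>0$ and $R_j>0$. This collection is called a *loop*. It is *analytic* if all the functions are real analytic.

For an integer $\mathcal T$, put $h=1/\mathcal T$ and $A_k=A(kh,h)$, and sample the other matrices in the same way. The system is

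$$
x_{k+1}=A_kx_k+\omega_k,\qquad y_{j,k}=C_{j,k}x_k+\eta_{j,k},\tag{1}
$$

where $x_k\in\mathbb R^n$. The noises are independent, white and Gaussian, with covariances $Q_k$ and $R_{j,k}$.

The main case is a loop that does not depend on $h$. Dependence on $h$ is allowed in order to cover the sensor schedule in Section V. The *frozen* matrices are $A(s)=A(s,0)$, and so on. Write $B_j=R_j^{-1/2}C_j$.

### B. Consensus-Based Distributed Filtering

Let $\mathcal L$ be the doubly stochastic weight matrix of the network. After $L$ fusion steps, node $i$ holds the information of sensor $j$ with weight

$$
w_j=N[\mathcal L^L]_{ij}\ge0 .
$$

The network affects the node only through $w=(w_j)$, so the index $i$ is dropped. Put

$$
S_k=\sum_jw_jB_{j,k}^TB_{j,k},\qquad \tilde S_k=\sum_jw_j^2B_{j,k}^TB_{j,k}.
$$

The CMDF recursion of [6] is

$$
\hat x_{k|k}=\bar P_k\Big(P_k^{-1}\hat x_{k|k-1}+\sum_jw_jC_{j,k}^TR_{j,k}^{-1}y_{j,k}\Big),\qquad \hat x_{k+1|k}=A_k\hat x_{k|k},
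$$

$$
P_{k+1}=A_k\bar P_kA_k^T+Q_k,\qquad \bar P_k=(P_k^{-1}+S_k)^{-1}.\tag{2}
$$

With $F_k=A_k\bar P_kP_k^{-1}$, the true prediction error covariance obeys

$$
\tilde P_{k+1}=F_k\tilde P_kF_k^T+Q_k+A_k\bar P_k\tilde S_k\bar P_kA_k^T.\tag{3}
$$

CKF is the case $w=(1,\dots,1)$, in which the periodic solutions of (2) and (3) coincide.

### C. Problem Formulation

The system is *detectable* for $w$ if some periodic output injection from the sensors with $w_j>0$ makes it exponentially stable. This property is called uniform observability in [6]. From now on, $P_k$ and $\tilde P_k$ denote the SPPS solutions of (2) and (3). For $X=P$ or $X=\tilde P$, define

$$
\operatorname{Peak}(X)=\max_k\operatorname{tr}X_k,\qquad \operatorname{Mean}(X)=\frac1{\mathcal T}\sum_{k=1}^{\mathcal T}\operatorname{tr}X_k .
$$

Both are set to $\infty$ for an undetectable system.

**Definition 1.** A number $\lambda\in\mathbb C$ is a *hidden mode* at $s$ if some $v\ne0$ satisfies $A(s)v=\lambda v$ and $w_jC_j(s)v=0$ for all $j$. The phase $s$ is a *blind instant* if it has a hidden mode with $|\lambda|\ge1$, that is, if the frozen pair is undetectable. The vector $w$ is *regular* if no hidden mode, at any $s$, lies on the unit circle.

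Two problems are considered.

1. For fixed $w$, determine how the error grows as $\mathcal T\to\infty$.
2. Determine how much weight fusion must deliver from other sensors to stop this growth.

### D. Useful Lemmas

**Lemma 1** ([1], [2], [6, Theorem 1]). The system is undetectable if and only if there is a nonzero complex sequence $(z_k)_{k\in\mathbb Z}$ with $z_{k+1}=A_kz_k$, $S_kz_k=0$ and $z_{k+\mathcal T}=\zeta z_k$ for some $|\zeta|\ge1$. If it is detectable, (2) and (3) converge to unique SPPS solutions, and the resulting periodic system $F_k$ is exponentially stable.

The analysis works with $P_k^{-1}$, which remains well behaved when $P_k$ is large. It rests on the classical least-squares interpretation of the Kalman filter [14].

Given $(s,h,w)$, let the subscript $[l]$ mean evaluation at $(s+lh,h)$. For a square-summable sequence $x=(x_l)_{l\le0}$, define

$$
(Dx)_l=\Big(Q_{[l]}^{-1/2}(x_{l+1}-A_{[l]}x_l),\ \big(\sqrt{w_j}\,B_{j,[l]}x_l\big)_j\Big),\qquad l\le-1 .
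$$

The same formula for all $l\in\mathbb Z$ defines $D_{\mathbb Z}$. The *information matrix* $Y=Y(s,h,w)$ is the symmetric matrix given by

$$
\xi^TY\xi=\inf\{\|Dx\|^2:\ x_0=\xi\}.\tag{4}
$$

It satisfies $0\le Y\le Q_{[-1]}^{-1}$. Let $\nu(s,h)$ be its smallest eigenvalue, and let $W=\operatorname{diag}(I,w_1I,\dots,w_NI)$ act on each entry of $Dx$.

**Lemma 2.**

(a) The system is detectable if and only if $Y(kh,h,w)>0$ for all $k$. In that case, at $s=kh$, one has $P_k=Y^{-1}$, and the minimizer $x$ in (4) satisfies $\xi^TY\tilde P_kY\xi=\|W^{1/2}Dx\|^2$.

(b) If the system is detectable, then $w_-P_k\le\tilde P_k\le w_+P_k$. Here $w_-$ and $w_+$ are the smallest and largest among $1$ and the positive weights.

(c) For all $s$ and $0<h\le1$, one has $\nu(s,h)\ge c\,\nu(s-h,h)$.

See Appendix A for the proof.

**Lemma 3.** Let $\mathcal W$ be a compact set of regular weight vectors. There are $h_0>0$ and $\theta\in(0,1)$ such that the following hold uniformly in $s$, $|h|\le h_0$ and $w\in\mathcal W$.

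(a) $\|D_{\mathbb Z}x\|\ge c\|x\|$ for all $x\in\ell^2(\mathbb Z)$.

(b) Every square-summable $(x_l)_{l\le0}$ satisfies $\|x\|\le M(|x_0|+\|Dx\|)$ and $\|x\|_*\le M(|x_0|+\|Dx\|_*)$.

(c) The infimum in (4) is attained, and the minimizer satisfies $|x_l|\le M\theta^{|l|}|\xi|$.

(d) $Y$ is the restriction of a $C^\infty$ function of $(s,h,w)$. For an analytic loop, each $\partial_h^qY(s,0,w)$ is analytic in $s$.

(e) The kernel of $Y(s,0,w)$ is the unstable part of the frozen unobservable subspace. In particular, $Y(s,0,w)>0$ exactly when $s$ is not blind.

See Appendix B for the proof.

## III. Growth Rate Analysis

In this section $w$ is fixed, and constants may depend on it. By Lemma 2(b), it is enough to prove each statement for $P$. For a detectable system,

$$
\operatorname{tr}P_k\asymp 1/\nu(kh,h).
$$

### A. Boundedness

**Theorem 1.** Let $X=P$ or $X=\tilde P$. The following hold for all sufficiently large $\mathcal T$.

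(a) If there is no blind instant, then $\operatorname{Peak}(X)\le M$.

(b) If there is a blind instant, then $\operatorname{Peak}(X)\ge c\sqrt{\mathcal T}$.

(c) If some hidden mode has $|\lambda|>1$, then $\operatorname{Peak}(X)\ge c\mathcal T^2$ and $\operatorname{Mean}(X)\ge c\mathcal T$.

*Proof.* In case (a), $w$ is regular. Lemma 3(d),(e) and compactness give $Y\ge cI$ for small $h$, and Lemma 2(a) applies.

Now let $\lambda$ be a hidden mode at $s_0$ with $|\lambda|\ge1$ and unit vector $v$. Choose $s=kh$ with $|s-s_0|\le h$. Insert into (4) the sequence $x_l=\chi_l\lambda^lv$, where $\chi_0=1$ and $\chi_l\ge0$. Complex sequences are admissible, because their real and imaginary parts can be treated separately. Smoothness of the loop gives

$$
|(Dx)_l|\le M|\lambda|^l\big(|\chi_{l+1}-\chi_l|+h|l|\chi_l\big),\qquad l\le-1 .
$$

For $\chi_l=\max\{1-|l|/K,0\}$ and $K=\lceil h^{-1/2}\rceil$, this yields

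$$
\nu(kh,h)\le M(K^{-1}+h^2K^3)\le M\sqrt h,
$$

which proves (b). If $|\lambda|>1$, take $\chi_l=1$ to obtain $\nu(kh,h)\le Mh^2$. Since $\operatorname{Mean}\ge\operatorname{Peak}/\mathcal T$, (c) follows. ∎

**Remark 1.** Part (a) is a form of the classical frozen-time principle [9], [10]. Parts (b) and (c) are quantitative converses. Example 3 attains (b), and Theorem 4 shows that (c) is attained.

### B. Growth Exponents

Two standard facts about globally subanalytic sets are needed [15], [16]. This class contains the graphs of analytic functions restricted to compact boxes, and it is closed under first-order definitions.

- **(F1)** In a globally subanalytic family of subsets of $\mathbb R$, the finite members have uniformly bounded cardinality.
- **(F2)** A positive globally subanalytic function of $h$ is asymptotic to $ch^{-\alpha}$ as $h\downarrow0$, for some rational $\alpha$.

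**Theorem 2.** Let the loop be analytic and let $w$ be regular. Exactly one of the following holds.

(a) The system is undetectable for all sufficiently large $\mathcal T$.

(b) The system is detectable for all sufficiently large $\mathcal T$, and

$$
\operatorname{Peak}(\tilde P)\asymp\operatorname{Peak}(P)\asymp\mathcal T^\alpha\quad\text{for some }\alpha\in\{0\}\cup\big(\mathbb Q\cap[2,\infty)\big).
$$

Alternative (b) holds whenever at least one phase is not blind. Every listed exponent is attained by CKF on a loop of trigonometric polynomials that is independent of $h$ and has no hidden mode on the unit circle.

*Proof.* By Lemma 3(d), the Taylor coefficients of $\det Y$ in $h$ are analytic functions of $s$. Steps 1 and 2 treat the case where one of them is not identically zero. By Lemma 3(e), this case includes every loop with a phase that is not blind. Step 3 treats the remaining case.

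*Step 1: a polynomial lower bound on $\nu$.* Write $\det Y=h^pg(s,h)$, where $g$ is smooth and $g(\cdot,0)$ is analytic and not identically zero. Let $m\ge0$ bound the orders of the zeros of $g(\cdot,0)$.

The circle is covered by finitely many open arcs, on each of which some $\partial_s^qg$ with $q\le m$ stays away from zero for small $h$. For small $h$, every interval $[s-mh,s]$ lies in one such arc. The $q$-th backward difference of $g$ with step $h$ equals $h^q\partial_s^qg(s',h)$ for some $s'$ in that interval. Hence

$$
\max_{0\le l\le m}|g(s-lh,h)|\ge ch^m .
$$

Since $Y$ is bounded, $\nu\ge c\det Y$. Applying Lemma 2(c) at most $m$ times gives

$$
\nu(s,h)\ge ch^{p+m}\quad\text{for all }s.\tag{5}
$$

Thus the system is detectable for all large $\mathcal T$.

*Step 2: the exponent.* Let $Y^\sharp$ be the Taylor polynomial of $Y$ in $h$ of degree $p+m$. By (5), $\frac12Y\le Y^\sharp\le2Y$ for small $h>0$. The function

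$$
\varphi(s,h)=\operatorname{tr}(Y^\sharp)^{-1}\asymp1/\nu(s,h)
$$

is a quotient of analytic functions. It is therefore globally subanalytic for $s\in[-1,1]$ and small $h>0$. By (F2), $\max_s\varphi(s,h)\asymp h^{-\alpha}$ with $\alpha$ rational.

It remains to show that the sampling grid does not miss this maximum. By (F1), there is $K$ such that $\varphi(\cdot,h)$ either is constant or has at most $K$ critical points in $[-1,1]$. Let $s_*\in[0,1]$ be a maximizer. Lemma 2(c) gives

$$
\varphi(s_*-lh,h)\ge c\,\varphi(s_*,h),\qquad 0\le l\le K+1 .
$$

On at least one of the $K+1$ intervals between these points, $\varphi$ is monotone. There it is at least $c\,\varphi(s_*,h)$. That closed interval has length $h$, so it contains a grid point. Hence $\operatorname{Peak}(P)\asymp\mathcal T^\alpha$. Since $w$ is regular and $P_k\ge Q_{k-1}$, Theorem 1 forces $\alpha=0$ or $\alpha\ge2$.

*Step 3: all Taylor coefficients vanish.* Now $\nu^n\le\det Y$ shows that $\nu$ is $O(h^q)$ for every $q$, uniformly in $s$. The aim is to turn an almost unobservable motion into an exactly unobservable one.

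Let $O_m(s,h)$ map an initial state at phase $s$ to the first $m$ weighted outputs of its noise-free motion. Let $r$ be the largest rank of $O_m(s,h)$ over all $m,s,h$, attained with $m=m_0$. Wherever $O_{m_0}$ has rank $r$, its kernel equals that of every $O_m$ with $m\ge m_0$. States in this kernel produce zero output forever.

If $r\ge1$, the sum of the squared $r\times r$ minors of $O_{m_0}$ is a nonzero analytic function. Its first nonzero Taylor coefficient in $h$ is bounded away from zero on some interval $I$. Thus, for some $q_0$, all $s\in I$ and all small $h>0$, the rank is $r$ and the $r$-th singular value is at least $ch^{q_0}$. Consequently

$$
\operatorname{dist}(\xi,\ker O_{m_0})\le Mh^{-q_0}|O_{m_0}\xi| .\tag{6}
$$

If $r=0$, (6) is trivial.

Fix $K\ge m_0$. For large $\mathcal T$, choose $k$ with $(k-K)h\in I$. Let $x$ be a minimizer in (4) at $s=kh$ with $|x_0|=1$ and $\|Dx\|^2=\nu$. On $-K\le l\le0$, it differs by $O(\sqrt\nu)$ from the noise-free motion starting at $x_{-K}$. By (6), there is a noise-free motion $(z_l)_{l\ge-K}$ with identically zero output such that, as $h\to0$,

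$$
|z_0|=1+o(1),\qquad |z_{-K}|\le M\theta^K+o(1).
$$

The second bound uses Lemma 3(c), and its constant $M$ is independent of $K$.

If the system were detectable, $z$ would decay exponentially as $l\to+\infty$. Extend it by zero for $l<-K$. Then $D_{\mathbb Z}z$ has only one nonzero entry, and Lemma 3(a) gives $c|z_0|\le M|z_{-K}|$. For $K$ large enough, this fails for all large $\mathcal T$. Hence (a) holds.

*Step 4: every exponent occurs.* A detectable time-invariant system gives $\alpha=0$. For rational $\alpha\ge2$, write $\alpha/2=p+1+q/m$ with integers $p\ge0$ and $0\le q<m$. Put

$$
U(s,h)=\tau^p\begin{pmatrix}\varsigma^m-\tau\\ \tau\varsigma^q\end{pmatrix},\qquad \varsigma=\sin2\pi s,\quad \tau=\sin2\pi h .\tag{7}
$$

The function $U(s,s-t)$ is a trigonometric polynomial in $(s,t)$. So there are a column $a$ and a two-row matrix $b$, both trigonometric polynomials, with $b(s)a(s-h)=U(s,h)$. Take one sensor with weight $1$ and

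$$
A(s)=\begin{pmatrix}2&0\\ a(s)&0\end{pmatrix},\qquad C(s)=\begin{pmatrix}0&b(s)\end{pmatrix},\qquad Q=I,\quad R=I .
$$

The frozen eigenvalues are $2$ and $0$, so the weight is regular.

The sequence $u_l=2^l\big(1,\tfrac12a(s+(l-1)h)\big)$ is a noise-free motion, and

$$
\|Du\|^2=\sum_{l\le-1}4^{l-1}|U(s+lh,h)|^2 .
$$

Since $|u_0|\ge1$, one has $\nu\le\|Du\|^2$. Conversely, take any square-summable $x$, and let $t$ be the first coordinate of $x_0$. Solving the first state equation backward and the others forward gives $\|x-tu\|\le M\|Dx\|$. Hence $|t|\,\|Du\|\le M\|Dx\|$ and $|x_0|\le M(|t|+\|Dx\|)$. As $\|Du\|$ is bounded, $|x_0|\,\|Du\|\le M\|Dx\|$. Therefore $\nu\asymp\|Du\|^2$.

Considering the cases $|\varsigma|^m\le\tau/2$ and $|\varsigma|^m>\tau/2$ shows that $|U|\ge ch^{\alpha/2}$ everywhere. At a phase with $\varsigma=\tau^{1/m}$, the mean value theorem and $q\le m-1$ give $|U(s+lh,h)|\le M|l|^mh^{\alpha/2}$ for $l\le-1$. Thus $\min_s\nu\asymp h^\alpha$, and Step 2 completes the proof. ∎

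**Remark 2.** The frozen systems do not determine the exponent. The choice $(p,q,m)=(0,1,2)$ in (7) gives $\alpha=3$. Traversing the same loop backward replaces $U(s,h)$ by

$$
U(-s,-h)=(\varsigma^2+\tau,\ \tau\varsigma)^T .
$$

This vector has norm at least $\tau$ everywhere, and norm $O(l^2h)$ at $s=lh$ for $l\le-1$. So the reversed loop has $\alpha=2$, although it consists of the same frozen systems.

## IV. Fusion Weight Analysis

The constants of Section III deteriorate when some weights are small, which is typical after few fusion steps. This section gives estimates that remain uniform as all weights but the largest tend to zero.

### A. Basic Assumptions

A sensor is *informative* if $C_j\not\equiv0$. The other nodes only relay data, and their weights are omitted from $w$. The blind instants of a set of sensors are those obtained when exactly that set has positive weights.

**Definition 2.** A blind instant $s_0$ of a scalar sensor $j$ is *simple* if it has only one hidden mode $\lambda$ with $|\lambda|\ge1$, this mode satisfies $|\lambda|>1$, and

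$$
\operatorname{rank}\begin{pmatrix}\lambda I-A(s_0)&v&-A'(s_0)v\\ C_j(s_0)&0&C_j'(s_0)v\end{pmatrix}=n+1 .\tag{8}
$$

Such a $\lambda$ is real, and $v$ is a corresponding real unit vector from Definition 1.

Condition (8) excludes both a second hidden eigenvector and a hidden Jordan chain for $\lambda$. Thus the unstable part of the unobservable subspace is $\mathbb Rv$.

**Assumption 1.** Each informative sensor either has no blind instant, or is scalar and has only simple blind instants.

**Assumption 2.** No set of two informative sensors has a blind instant.

**Lemma 4.** Given any loop, add constant matrices to $A$ and to the informative $C_j$. For Lebesgue-almost every choice of these matrices, Assumptions 1 and 2 hold. Moreover, if a sensor has a simple blind instant, it still has a blind instant after every sufficiently small $C^1$ perturbation.

See Appendix C for the proof. The assumptions are thus generic, and the blind instants they allow cannot be perturbed away.

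### B. Shape of the Peak

Let $s_0$ be a simple blind instant of sensor 1. Fix $0<\underline w\le\overline w$, and let $w_1\in[\underline w,\overline w]$. Define

$$
E(z;s,h)=\begin{pmatrix}Q^{-1/2}(zI-A)\\ \sqrt{w_1}\,B_1\end{pmatrix},\qquad g=\partial_sE(\lambda;s_0,0)v,\qquad g_0=\partial_hE(\lambda;s_0,0)v,
$$

and abbreviate $E(z)=E(z;s_0,0)$.

At $(s_0,0)$, write the row vector $B_1(zI-A)^{-1}Q^{1/2}$ in lowest terms as $\mathsf n(z)/\mathsf d(z)$, with $\mathsf d$ scalar and monic. Spectral factorization [14] gives a unique real polynomial $\mathsf e$ with the same degree as $\mathsf d$, a positive leading coefficient, all zeros in $|z|<1$, and

$$
|\mathsf e|^2=|\mathsf d|^2+w_1|\mathsf n|^2\quad\text{on }|z|=1 .
$$

It depends continuously on $w_1$. Put

$$
\Theta=\frac{(-\sqrt{w_1}\,\mathsf n,\ \mathsf d)}{\mathsf e},\qquad \Omega=\frac{w_1(|\mathsf d|^2+|\mathsf n|^2)}{|\mathsf d|^2+w_1|\mathsf n|^2},\qquad \kappa=\Theta(\lambda)g .
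$$

The row $\Theta$ satisfies $\Theta E=0$ and has unit norm on the unit circle. It is analytic and nowhere zero on $|z|\ge1$, including infinity. The function $\Omega$ lies between $1$ and $w_1$.

The number $\kappa$ is nonzero. Indeed, $\Theta(\lambda)E(\lambda)=0$, and differentiating $\Theta Ev=0$ in $z$ gives $\Theta(\lambda)\partial_zE(\lambda)v=0$. If also $\Theta(\lambda)g=0$, then the matrix $\big(E(\lambda),\ \partial_zE(\lambda)v,\ g\big)$ has a nonzero left null vector. But this matrix is the one in (8) multiplied on the left by an invertible matrix.

Finally, put

$$
\beta=\frac{\lambda\Theta'(\lambda)g+\Theta(\lambda)g_0}{\kappa},\qquad \mu=\frac{\lambda^2}{\lambda^2-1}-\beta,\qquad \gamma=\frac{|\lambda|}{\lambda^2-1}.
$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $s_0$ be a blind instant of sensor 1, and let $w_1\in[\underline w,\overline w]$. Set

$$
\sigma=kh-s_0,\qquad \epsilon=\max_{j\ge2}w_j,\qquad \rho^2=\sigma^2+h^2+\epsilon,
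$$

with $\epsilon=0$ if there is no other informative sensor. There is $\rho_0>0$ such that, for $\rho\le\rho_0$, the system is detectable and

$$
P_k=\frac{vv^T}{\Delta}+O(\rho^{-1}),\qquad \tilde P_k=\frac{\tilde\Delta}{\Delta^2}\,vv^T+O(\rho^{-1}).\tag{9}
$$

Here

$$
\Delta=\frac{\kappa^2\big[(\sigma-\mu h)^2+\gamma^2h^2\big]+\sum_{j\ge2}w_j|B_j(s_0)v|^2}{\lambda^2-1}\asymp\rho^2,
$$

$$
\tilde\Delta=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{l\le-1}f_le^{\mathrm ilt}\Big|^2\Omega(e^{\mathrm it})\,dt\asymp\sigma^2+h^2,\qquad f_l=\kappa\lambda^l\big(\sigma+(l+\beta)h\big).
$$

The number $\rho_0$ and all implied constants depend only on the loop, $\underline w$ and $\overline w$.

*Proof.* By Assumption 1, the weights with $w_1\in[\underline w,\overline w]$ and $\epsilon\le\overline w$ form a compact regular set, so Lemma 3 applies. In Steps 1–3, $s=s_0+\sigma$ is any real phase and $h\ge0$. Let $D_0$ be the operator $D$ at $(s_0,0)$ with weights $(w_1,0,\dots,0)$.

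*Step 1: linearization.* By Lemma 3(d),(e), the form $Y$ is uniformly positive on $v^\perp$ for small $\rho$. Let $\mathcal X=\{x:v^Tx_0=0\}$. Lemma 3(b) then gives

$$
\|x\|\le M\|Dx\|,\qquad \|x\|_*\le M\|Dx\|_*,\qquad x\in\mathcal X,\tag{10}
$$

and the same bounds for $D_0$. The blocks in row $l$ of $D-D_0$ are $O(\rho|l|)$, so

$$
\|(D-D_0)x\|\le M\rho\|x\|_*,\qquad \|(D-D_0)^*\phi\|\le M\rho\|\phi\|_* .\tag{11}
$$

The sequence $u_l=\lambda^lv$ satisfies $D_0u=0$. Taylor's formula gives $Du=r+O(\rho^2)$ in $\ell^2$, where

$$
r_l=\lambda^l\Big((\sigma+lh)g+hg_0,\ \big(\sqrt{w_j}\,B_j(s_0)v\big)_{j\ge2}\Big).
$$

*Step 2: projection of $r$ onto $\ker D_0^*$.* Call this projection $\phi$. The rows of $D_0$ belonging to sensors $j\ge2$ vanish, so those components of $r$ are unchanged.

For a sequence $\psi$ in the other $n+1$ components, put $\hat\psi(z)=\sum_{l\le-1}\psi_l^Tz^l$. The equation $D_0^*\psi=0$ says that $\hat\psi(z)E(z)=0$ for $|z|>1$. The matrix $E(z)$ has rank $n$ except at finitely many points, so $\hat\psi=\hat a\,\Theta$ for a scalar function $\hat a$. Since $|\Theta|$ is bounded below, $|\hat a|\le M|\hat\psi|$. Thus $\hat a$ is the transform of a square-summable sequence $(a_l)_{l\le-1}$.

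Because $|\Theta|=1$ on the circle, the map $a\mapsto\psi$ is an isometry onto this part of the kernel. Write $\Theta(z)=\sum_{m\ge0}\Theta_mz^{-m}$. The adjoint of the isometry sends $r$ to

$$
\sum_{m\ge0}\Theta_m\lambda^{l-m}\big((\sigma+(l-m)h)g+hg_0\big)=f_l .
$$

So the first $n+1$ components of $\phi$ have transform $\hat f\,\Theta$.

The numbers $(\lambda^2-1)\lambda^{-2m}$, $m\ge1$, form a geometric distribution with mean $\lambda^2/(\lambda^2-1)$ and variance $\gamma^2$. Hence

$$
\|f\|^2=\frac{\kappa^2\big[(\sigma-\mu h)^2+\gamma^2h^2\big]}{\lambda^2-1}.
$$

It follows that

$$
\|\phi\|^2=\Delta,\qquad \|W^{1/2}\phi\|^2=\tilde\Delta+O(\epsilon^2).\tag{12}
$$

Assumption 2 gives $B_j(s_0)v\ne0$ for $j\ge2$, so $\Delta\asymp\rho^2$. Also $\tilde\Delta\asymp\|f\|^2\asymp\sigma^2+h^2$. The $\Theta_m$ decay exponentially, uniformly in $w_1$, so $\|\phi\|_*\le M\rho$.

*Step 3: the exact minimizer.* The range of $D_0$ equals $D_0\mathcal X$ and is closed by (10). Hence $r-\phi=D_0b$ for some $b\in\mathcal X$, and $\|b\|_*\le M\rho$. By (11),

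$$
D(u-b)=\phi+O(\rho^2).
$$

Let $x$ minimize $\|Dx\|$ over $u+\mathcal X$, and put $d=x-(u-b)\in\mathcal X$. Then $\langle Dx,Dd\rangle=0$. Using $D_0^*\phi=0$, (10) and (11),

$$
\|Dd\|^2=-\langle D(u-b),Dd\rangle\le|\langle(D-D_0)^*\phi,d\rangle|+M\rho^2\|Dd\|\le M\rho^2\|Dd\| .
$$

Therefore

$$
Dx=\phi+O(\rho^2),\qquad \xi:=x_0=v+O(\rho),\qquad \xi^TY\xi=\Delta+O(\rho^3).\tag{13}
$$

The vector $\xi$ minimizes the form $Y$ on $v+v^\perp$, so it is $Y$-orthogonal to $v^\perp$. Let the columns of $V$ be an orthonormal basis of $v^\perp$. For small $\rho>0$, one obtains $Y>0$ and

$$
Y^{-1}=\frac{\xi\xi^T}{\xi^TY\xi}+V(V^TYV)^{-1}V^T=\frac{vv^T}{\Delta}+O(\rho^{-1}).\tag{14}
$$

*Step 4: the two covariances.* Taking $h=\epsilon=0$ in (14) shows that the blind instants of sensor 1 are isolated. They form a closed set, so there are finitely many per period. For sensor 1 alone, (14) near these instants and Lemma 3(d),(e) elsewhere give $Y>0$ at every phase when $h>0$ is small. Adding sensors preserves detectability. After decreasing $\rho_0$, Lemma 2(a) and (14) give the first formula in (9).

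Let $Z=Y\tilde P_kY$. By Lemma 2(b), $0\le Z\le MI$. Lemma 2(a), (12) and (13) give

$$
\xi^TZ\xi=\tilde\Delta+O(\rho^3),\qquad |Z\xi|\le M(\xi^TZ\xi)^{1/2}=O(\rho).
$$

Insert the middle expression of (14) into $\tilde P_k=Y^{-1}ZY^{-1}$. The cross terms are $O(\rho^{-1})$, and the term without $\xi$ is bounded. The remaining term is $\tilde\Delta\Delta^{-2}vv^T+O(\rho^{-1})$. ∎

**Remark 3.** For $\epsilon=0$, the leading term of $P_k$ is

$$
\frac{(\lambda^2-1)\,\mathcal T^2}{\kappa^2\big[(k-s_0\mathcal T-\mu)^2+\gamma^2\big]}\,vv^T .
$$

Its half-width at half-maximum is $\gamma$ samples. This width depends only on the hidden mode, and not on the period, the noise covariances or the rest of the plant.

### C. Trade-off Between Period and Fusion

**Theorem 4.** Let Assumptions 1 and 2 hold. Number the informative sensors so that $w_1\ge w_2\ge\cdots$, and suppose that $w_1\in[\underline w,\overline w]$. Let $\epsilon=w_2$, with $\epsilon=0$ if there is no second sensor. There is $\mathcal T_0$ such that the system is detectable for all $\mathcal T\ge\mathcal T_0$, and the following hold for $X=P$ and $X=\tilde P$.

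(a) If sensor 1 has no blind instant, then $\operatorname{Peak}(X)\asymp\operatorname{Mean}(X)\asymp1$.

(b) If sensor 1 has a blind instant, then

$$
\operatorname{Peak}(X)\asymp\min\{\mathcal T^2,\epsilon^{-1}\},\qquad \operatorname{Mean}(X)\asymp\min\{\mathcal T,\epsilon^{-1/2}\}.
$$

The threshold $\mathcal T_0$ and the constants depend only on the loop, $\underline w$ and $\overline w$.

*Proof.* One always has $P_k,\tilde P_k\ge Q_{k-1}$, and Lemma 2(b) gives $\tilde P_k\le\max\{1,\overline w\}P_k$. Part (a) follows from Lemma 3(d),(e) and compactness.

For (b), let $|\sigma|$ be the distance from the phase to the nearest blind instant of sensor 1, and put $\delta^2=h^2+\epsilon$. Decrease $\rho_0$ so that the leading term of $P_k$ dominates in (9). On the compact set $\sigma^2+\epsilon\ge\rho_0^2/2$, either $\sigma\ne0$ or a second sensor has positive weight. The phase is then not blind, by Assumption 2, so $Y\ge cI$ there for small $h$. Elsewhere Theorem 3 applies once $h^2\le\rho_0^2/2$. Thus, at every $k$,

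$$
\operatorname{tr}P_k\asymp\frac1{\sigma^2+\delta^2}.
$$

The grid spacing satisfies $h\le\delta\le M$. Hence $\operatorname{Peak}(P)\asymp\delta^{-2}$ and $\operatorname{Mean}(P)\asymp\delta^{-1}$, which are the stated orders. The upper bounds for $\tilde P$ follow.

The lower bounds for $\tilde P$ need proof only for small $\delta$. At least $\delta/h$ grid points satisfy $\delta\le\sigma\le3\delta$. At each of them $\tilde\Delta\asymp\Delta\asymp\delta^2$, so (9) gives

$$
\operatorname{tr}\tilde P_k\ge c\delta^{-2}-M\delta^{-1}\ge\tfrac c2\delta^{-2}.
$$

This proves both lower bounds. ∎

**Remark 4.** If all $N$ nodes are informative, then $1\le w_1\le N$ automatically. Theorem 4 then covers every node, every doubly stochastic $\mathcal L$ and every $L$, with one set of constants. A second sensor changes the order of the error only when its weight is large compared with $\mathcal T^{-2}$.

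**Corollary 1.** Consider the Kalman filter with one scalar sensor that satisfies Assumption 1. Then

$$
\operatorname{Mean}(P)=\mathcal T\sum_{s_0}\frac{\pi(\lambda^2-1)}{\kappa^2\gamma}\,\frac{\sinh2\pi\gamma}{\cosh2\pi\gamma-\cos2\pi(s_0\mathcal T+\mu)}+O(\log\mathcal T).
$$

The sum runs over the blind instants in $[0,1)$, each with its own $\lambda,\kappa,\mu,\gamma$.

*Proof.* Sum (9) near each blind instant, using

$$
\sum_{k\in\mathbb Z}\frac1{(k-t)^2+\gamma^2}=\frac\pi\gamma\,\frac{\sinh2\pi\gamma}{\cosh2\pi\gamma-\cos2\pi t}.
$$

The tails of this series and the remaining phases contribute $O(1)$ to the mean. The remainders $O(\rho^{-1})$ contribute $O(\log\mathcal T)$. ∎

**Corollary 2.** Let Assumptions 1 and 2 hold. Suppose that there are at least two informative sensors and that each has a blind instant. Let the network be strongly connected, with positive diagonal weights. Let $d_1\le d_2$ be the hop distances to node $i$ from its two nearest informative sensors. For fixed $\mathcal L$ and $L$, as $\mathcal T\to\infty$,

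$$
\operatorname{Mean}(\tilde P)\asymp\begin{cases}\mathcal T,&d_1\le L<d_2,\\ 1,&L\ge d_2,\end{cases}
$$

while the MSE of CKF remains bounded.

*Proof.* A weight is positive exactly when its sensor is within $L$ hops. Apply Theorem 4(b), with $\epsilon=0$ in the first case and with fixed $\epsilon>0$ in the second case and for CKF. ∎

## V. Examples

**Example 1 (the plant of [6]).** That plant has $A_k=\operatorname{diag}(a_k,a_k)$, where $a_k=a(k/30)$ and

$$
a(s)=\begin{pmatrix}0.8+0.4\sin10\pi s&0.5\sin6\pi s\\ 0.7\cos10\pi s&0.9+0.3\cos6\pi s\end{pmatrix}.
$$

Two kinds of sensors measure the first coordinates of the two blocks at odd times. Replace $30$ by a large even $\mathcal T$. Consider CKF, or any node with fixed weights that hears both kinds.

Lemma 2(a),(b) holds for arbitrary periodic sequences. Replacing $Q$ by $I$, and the total weight of each kind by $1$, changes (4) only by bounded factors. It is thus enough to treat one block. At odd times, this block has the form (1) with $h=2/\mathcal T$ and

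$$
A(s,h)=a(s+h)a(s+h/2),\qquad Q(s,h)=I+a(s+h)a(s+h)^T,\qquad C=(1\ \ 0).
$$

A hidden mode occurs exactly when $(a^2)_{12}=a_{12}\operatorname{tr}a$ vanishes. Since $\operatorname{tr}a\ge1$, these are the phases $s=m/6$. The zeros are simple, which is condition (8). The hidden mode is $1.44$ for even $m$ and $0.36$ for odd $m$. So there are three simple blind instants, $s=0,\frac13,\frac23$.

The trace at an even time is at most a constant times that at the preceding odd time. Theorem 4 therefore gives

$$
\operatorname{Peak}(\tilde P)\asymp\mathcal T^2,\qquad \operatorname{Mean}(\tilde P)\asymp\mathcal T .
$$

No number of fusion steps removes this growth, because all sensors of one kind are blind together.

**Example 2 (two complementary sensors).** Let $A=2$, $Q=R_1=R_2=1$, $C_1=\sin2\pi s$ and $C_2=\cos2\pi s$. Assumptions 1 and 2 hold, and CKF has the constant variance $2+\sqrt5$.

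Connect the two nodes with link weight $a\in(0,\frac12]$. For $L\ge1$, the second weight is $\epsilon=1-(1-2a)^L\asymp\min\{1,aL\}$. Uniformly in $a$, $L$ and large $\mathcal T$, Theorem 4 gives

$$
\operatorname{Mean}(\tilde P)\asymp\min\big\{\mathcal T,\ 1+(aL)^{-1/2}\big\}.
$$

Throughout the range $\mathcal T^{-2}\le aL\le1$, the error is thus of order $(aL)^{-1/2}$. This algebraic regime precedes the exponential decay of the gap proved in [6].

**Example 3 (hidden modes on the unit circle).** Let $A=Q=R=w=1$ and $C=\sin2\pi s$. Put $K=\lceil h^{-1/2}\rceil$, and take any sequence with $x_0=1$. If $\|Dx\|^2\le1/(4K)$, the Cauchy–Schwarz inequality gives $x_l\ge\frac12$ for $-K\le l\le0$. Then, for small $h$,

$$
\|Dx\|^2\ge\frac14\sum_{l=1}^K\sin^2 2\pi(s-lh)\ge cK^3h^2 .
$$

In either case $\|Dx\|^2\ge c\sqrt h$. Together with Theorem 1(b), this gives $\operatorname{Peak}(P)\asymp\sqrt{\mathcal T}$.

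Next let $C=0$, $Q=1$ and $A(s)=\exp(\sin2\pi s-\frac12)$. For $\mathcal T\ge2$ the monodromy is $e^{-\mathcal T/2}$, so the system is detectable. However, $A\ge e^{1/5}$ on a quarter of the loop, so the peak grows exponentially in $\mathcal T$. Both loops are analytic, which shows that Theorem 2 needs its regularity hypothesis.

## VI. Conclusion

Periodic detectability guarantees a stable filter, but the peak error stays bounded for long periods only when every frozen pair is detectable. For analytic loops without hidden modes on the unit circle, the possible growth exponents have been determined exactly. For generic loops, with the largest sensor weight in a fixed positive range, a node whose dominant sensor has a blind instant has average MSE of order $\min\{\mathcal T,\epsilon^{-1/2}\}$. Loops with hidden modes on the unit circle are covered here only by the lower bounds of Theorem 1, and their classification remains open.

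## Appendix A: Proof of Lemma 2

Write $|x|_G^2=x^TGx$. Suppose that the system is detectable, and shift time so that $k=0$. Completing the square in (2) gives

$$
|x_l|^2_{P_l^{-1}}+|x_l|^2_{S_l}+|x_{l+1}-A_lx_l|^2_{Q_l^{-1}}\ge|x_{l+1}|^2_{P_{l+1}^{-1}} .
$$

Equality holds exactly when $x_l=\bar P_lA_l^Tp_{l+1}$, where $p_l=P_l^{-1}x_l$. Summing over $l\le-1$ yields $\|Dx\|^2\ge|x_0|^2_{P_0^{-1}}$.

The equality conditions read $p_l=F_l^Tp_{l+1}$. By Lemma 1, their solution decays exponentially as $l\to-\infty$. It is therefore the minimizer, and $Y=P_0^{-1}$.

Along this minimizer, $x_{l+1}-A_lx_l=Q_lp_{l+1}$. Equation (3) gives

$$
|p_{l+1}|^2_{\tilde P_{l+1}}=|p_l|^2_{\tilde P_l}+|x_{l+1}-A_lx_l|^2_{Q_l^{-1}}+|x_l|^2_{\tilde S_l}.
$$

Summation proves the formula for $\tilde P$. Part (b) follows from $w_-\|Dx\|^2\le\|W^{1/2}Dx\|^2\le w_+\|Dx\|^2$.

If the system is undetectable, take $z$ from Lemma 1. It is bounded for $l\le0$, and $z_0\ne0$. The sequence $x_l=\max\{1-|l|/K,0\}z_l$ has $\|Dx\|^2=O(1/K)$ as $K\to\infty$. Thus $Y(0,h,w)$ is singular, which completes (a).

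For (c), separate the term $l=-1$:

$$
\|Dx\|^2\ge\nu(s-h,h)|x_{-1}|^2+c|x_0-A_{[-1]}x_{-1}|^2 .
$$

If $|x_0|=1$, then either $|x_0-A_{[-1]}x_{-1}|\ge\frac12$ or $|x_{-1}|\ge c$. Since $\nu$ is bounded, both cases give $\|Dx\|^2\ge c\,\nu(s-h,h)$. ∎

## Appendix B: Proof of Lemma 3

*Part (a).* This is a standard localization argument. For $h=0$, regularity says that the Fourier symbol of $D_{\mathbb Z}$ is injective on the unit circle. Compactness and Parseval's identity give $\|D_{\mathbb Z}x\|^2\ge c_0\|x\|^2$ for every frozen phase and every $w\in\mathcal W$.

For general $h$, let $\chi^m_l=\max\{1-|l-m|/K,0\}$. Apply the frozen inequality at phase $s+mh$ to $\chi^mx$. Unfreezing the coefficients costs $O(K|h|)$, and commuting $D_{\mathbb Z}$ with $\chi^m$ costs $O(1/K)$. Hence

$$
c_0\|\chi^mx\|^2\le2\|\chi^mD_{\mathbb Z}x\|^2+M(K^{-1}+K|h|)^2\sum_{|l-m|\le K}|x_l|^2 .
$$

Sum over $m\in\mathbb Z$ and divide by $\sum_m(\chi_l^m)^2$, which is independent of $l$ and at least $2K/3$. This gives

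$$
c_0\|x\|^2\le2\|D_{\mathbb Z}x\|^2+M(K^{-1}+K|h|)^2\|x\|^2 .
$$

Choose $K$ large and then $h_0$ small.

*Parts (b) and (c).* Let $D^\circ$ be the restriction of $D$ to sequences with $x_0=0$, and put $H=(D^\circ)^*D^\circ$. Extending such a sequence by zero and using (a) gives $cI\le H\le M_0I$. Thus $T=I-H/M_0$ is block tridiagonal, has norm at most some $\theta\in(0,1)$, and satisfies

$$
H^{-1}=M_0^{-1}\sum_{m\ge0}T^m .\tag{15}
$$

The $(l,l')$ block of $T^m$ vanishes for $m<|l-l'|$. Hence $|[H^{-1}]_{l,l'}|\le M\theta^{|l-l'|}$, which is the decay of inverses of band matrices from [17].

Since $1+|l|\le(1+|l'|)(1+|l-l'|)$, Young's inequality shows that $H^{-1}$ is bounded in $\|\cdot\|_*$. So is the banded operator $(D^\circ)^*$. For $x^-=(x_l)_{l\le-1}$,

$$
x^-=H^{-1}(D^\circ)^*\big(Dx-D(\dots,0,0,x_0)\big).
$$

This proves (b). The minimizer in (4) is characterized by $(D^\circ)^*Dx=0$, so

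$$
x_l=[H^{-1}]_{l,-1}A_{[-1]}^TQ_{[-1]}^{-1}\xi,\qquad l\le-1 .
$$

This proves (c).

*Part (d).* Substituting the minimizer gives

$$
Y=Q_{[-1]}^{-1}-Q_{[-1]}^{-1}A_{[-1]}[H^{-1}]_{-1,-1}A_{[-1]}^TQ_{[-1]}^{-1}.
$$

The operator $H$ is affine in $w$. So (15) holds on a neighborhood of $\mathcal W$ in $\mathbb R^N$, with a slightly larger $\theta$.

The block $[T^m]_{-1,-1}$ is unchanged if $T$ is truncated to indices $l\ge-m-1$. Derivatives of order $q$ of this truncation, with respect to $(s,h,w)$, have norm $O((m+1)^q)$. By the product rule, derivatives of order $q$ of $[T^m]_{-1,-1}$ are $O((m+1)^{2q}\theta^m)$. The series therefore converges with all derivatives.

For an analytic loop, $T$ extends holomorphically in $s$ to a thin strip on which its norm stays below a constant less than $1$. The same bounds hold there. Each $h$-derivative at $h=0$ is thus a uniform limit of holomorphic functions.

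*Part (e).* By (c), a vector lies in the frozen kernel exactly when it is the endpoint of a square-summable, noise-free backward motion with zero output. Such a motion lies in the unobservable subspace. On that subspace $A(s)$ has no eigenvalue of modulus one, so the motion has no stable component. Conversely, every vector in the unstable part is the endpoint of such a motion. ∎

## Appendix C: Proof of Lemma 4

The parametric transversality theorem [18] is used in the following form. If a smooth map depending on parameters is a submersion in those parameters, then zero is a regular value for almost every parameter.

Let $C$ be one informative sensor or the stack of two, with $p$ rows. Consider the map

$$
(s,\lambda,v)\longmapsto\big((\lambda I-A(s)-\Gamma_A)v,\ (C(s)+\Gamma_C)v\big)\in\mathbb R^{n+p},\tag{16}
$$

with $\lambda$ real and $v$ a real unit vector. It is a submersion in the constant matrices $(\Gamma_A,\Gamma_C)$. Its domain has dimension $n+1$, or $n$ when restricted to $\lambda=\pm1$. For almost every perturbation, it follows that:

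- if $p\ge2$, there is no real hidden mode;
- if $p=1$, every real hidden mode differs from $\pm1$ and satisfies (8).

A nonreal hidden mode, or two distinct real ones at the same phase, would give a real $n\times2$ matrix $X$ of rank two and a $2\times2$ matrix $\Lambda$ with

$$
(A(s)+\Gamma_A)X=X\Lambda,\qquad (C(s)+\Gamma_C)X=0 .
$$

Normalize $X$ so that two of its rows form the identity, which leaves finitely many cases. Each case has $2n+1$ unknowns and $2n+2p$ equations, and is again a submersion in the perturbation. So there is no solution for almost every perturbation. Taking the finite union of the exceptional sets proves the first claim.

For $p=1$, a simple blind instant is a nondegenerate zero of the square system (16). By the implicit function theorem, this zero persists under small $C^1$ perturbations, with $|\lambda|>1$. ∎
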